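# Minimax and adaptive quadratic functional estimation of a weighted density when the weight function may vanish

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\int f^2$ from a sample with density proportional to $wf$. The weight function $w$ is known and positive almost everywhere, but need not be bounded away from zero or infinity. The density $f$ is bounded, lies in a Haar Besov body of smoothness $\alpha$, and satisfies a bound on $\int wf$. Assuming only that $\{w<\tau\}$ has finite measure for some $\tau>0$, we construct an estimator that uses none of the class parameters, and we bound its risk in terms of the increasing rearrangement of $w$. Under a localization condition, satisfied by every non-decreasing weight on the half-line, and for classes that are not too small, matching lower bounds give the minimax rate and the price of adaptation. For length-biased data, the minimax mean squared error is of order $n^{-8\alpha/(1+6\alpha)}$ if $\alpha<1/2$ and $(\log n)/n$ if $\alpha\ge1/2$. Adaptation replaces $n$ by $n/\sqrt{\log n}$ in the first range and costs nothing in the second.

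**Keywords:** adaptive minimax estimation; Besov bodies; increasing rearrangement; length-biased data; quadratic functionals; weighted distributions

## 1. Introduction

Let $f$ be a probability density function (p.d.f.) that cannot be sampled directly. Suppose that we observe instead independent random variables $Y_1,\dots,Y_n$ with p.d.f.

$$g_w(y)=\frac{w(y)f(y)}{\mu_w},\qquad \mu_w=\int wf, \tag{1}$$

where $w$ is known and $\mu_w$ is not. The basic example is length-biased sampling, $w(y)=y$. Cox [1] and Vardi [2] studied estimation of the distribution function under such sampling, and Efromovich [3] obtained sharp results for estimating $f$. Our target is $\theta=\theta(f)=\int f^2$.

For direct data the problem is well understood. Bickel and Ritov [4] found that the minimax rate has an elbow at smoothness $1/4$; see also [5]. Efromovich and Low [6] showed that adaptation below the elbow costs a logarithmic factor. Adaptive procedures were given by Laurent and Massart [7] and Cai and Low [8] in Gaussian models, and by Laurent [9], Giné and Nickl [10] and Cleanthous *et al.* [11] for densities. Observations with additive or multiplicative errors were treated in [12,13].

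For model (1), the closest result is Theorem 2.1 of Petsa and Sapatinas [14]. They assumed that $w$ is continuous and $0<w_1\le w\le w_2<\infty$. For bounded densities in a Besov body, their adaptive estimator has mean squared error (MSE) $O(1/n)$ if $\alpha>1/4$ and $O\{(\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}\}$ if $\alpha\le1/4$. Their assumption excludes length-biased data. Vanishing designs have been studied for regression curves [15,16]. Vanishing inverse-probability weights have been studied for linear functionals by Ma and Wang [17] and Mou *et al.* [18], who found rates slower than $n^{-1/2}$. We know of no corresponding result for $\int f^2$.

Here we remove the continuity and both bounds on $w$, keeping a bound on $\mu_w$ and a finite-measure condition on one sublevel set of $w$. Our upper bound contains that of [14]. Under a localization condition on $w$, it is optimal in both the minimax and the adaptive sense. Under that condition we also identify exactly the weights that preserve the direct-data rates, and those that permit $\sqrt n$-consistency. For $w(y)=y^\gamma$, the elbow moves from $1/4$ to $1/2$ as $\gamma$ increases from $1/2$ to $1$.

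Section 2 defines the estimator and states the risk bounds. Section 3 evaluates them for particular weights. The proofs are collected in the Appendix.

## 2. Estimation of $\int f^2$ under a general weight function

Let $\mathcal X$ be a non-empty union of intervals $[k,k+1)$, $k\in\mathbb Z$, such as $[0,1)$, $[0,\infty)$ or $\mathbb R$. Lebesgue measure is denoted by $|\cdot|$. Let $P_j$, $j\ge0$, be the operator that averages over dyadic intervals of length $2^{-j}$, and let $\beta_{j,k}(f)$ be the Haar wavelet coefficients of $f$. We consider

$$\mathcal F=\mathcal F(\alpha,R,M,B)=\Big\{f\text{ a p.d.f. on }\mathcal X:\ \sum_k\beta_{j,k}^2(f)\le R^22^{-2j\alpha}\ \ \forall j\ge0,\ \ \|f\|_\infty\le M,\ \ \mu_w\le B\Big\}.$$

This is the class of [14] with the added constraint $\mu_w\le B$, which is void when $w\le B$. Starting the Besov condition at a level $J>0$, as in [14], affects only $R$, because $\|f\|_2^2\le M$. For an estimator $T$, write

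$$\mathcal R(T,f)=\{\mathbb E_f(T-\theta(f))^2\}^{1/2},\qquad \mathcal R(T,\mathcal F)=\sup_{f\in\mathcal F}\mathcal R(T,f).$$

**Assumption 2.1.** *The function $w$ is measurable, $0<w<\infty$ almost everywhere on $\mathcal X$, and $|\{w<\tau\}|<\infty$ for some $\tau>0$.*

### 2.1. The rates

For $a>0$ and $p=1,2$, define

$$w_*(a)=\max\{\tau\in[0,1]:|\{w<\tau\}|\le a\},\qquad V_p(a)=\int_0^1 w_*(x\vee a)^{-p}\,dx .$$

Thus $w_*$ is the increasing rearrangement of $w\wedge1$. It is positive by Assumption 2.1, and $V_p\ge1$ is non-increasing. Put $s=\max(1,\alpha+1/2)$ and

$$\Phi_n(\rho)=\max\left\{\frac{V_1(\rho^{1/s})}{n\rho^2},\ \ \mathbb I_{\{\alpha<1/2\}}\frac{V_2(\rho)}{n^2\rho^{2+1/(2\alpha)}}\right\}. \tag{2}$$

For $0<r\le\rho$, let $t_r(\rho)=1+\log(\rho/r)$. The two rates of interest are

$$r_n(\alpha)=\inf\{\rho>0:\Phi_n(\rho)\le1\},\qquad \psi_n(\alpha,r)=\inf\{\rho\ge r:t_r(\rho)\Phi_n(\rho)\le1\}. \tag{3}$$

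Under the conditions of Section 2.4, $r_n(\alpha)$ will be the minimax rate. The second rate will be the best one available to an estimator that must have accuracy $r$ at a certain very smooth density.

The function $\rho^2\Phi_n(\rho)$ is non-increasing. Hence

$$t_r(y\rho)\Phi_n(y\rho)\le y^{-1}t_r(\rho)\Phi_n(\rho),\qquad y\ge1, \tag{4}$$

and $\Phi_n(\rho)\le(r_n/\rho)^2$ for $\rho>r_n=r_n(\alpha)$. The latter bound gives

$$\psi_n(\alpha,r)=r\ \text{ if }r\ge r_n,\qquad r_n\le\psi_n(\alpha,r)\le2r_n\sqrt{t_r(r_n)}\ \text{ if }r\le r_n. \tag{5}$$

Also $n^{-1/2}\le r_n\to0$. If $n^{-1/2}\le r\to0$, then $\psi_n(\alpha,r)\to0$, because $t_r(\rho)\Phi_n(\rho)=O(n^{-1}\log n)$ for each fixed $\rho$.

### 2.2. An adaptive estimator

Put $h=f/\mu_w$, $L=\int h$ and $Q=\int h^2$. Then $g_w=wh$ and $\theta=Q/L^2$, and we estimate $L$ and $Q$ separately.

Fix $r>0$ and let $\rho_0$ be the integer power of two in $[r,2r)$. For $k\ge0$ and $a>0$, set

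$$\rho_k=2^k\rho_0,\qquad t_k=k+1,\qquad A(a)=\{w<w_*(a)\},$$

so that $|A(a)|\le a$. Let $K$ be the smallest $k$ with $t_kV_1(\rho_k)\le n\rho_k^2$. This inequality then holds for all $k\ge K$. If $\rho_K>1/2$, put $\hat\theta_r=0$. Otherwise proceed in three steps.

**Step 1: interval estimates.** For $k\le K$, let $a_k$ be the smallest power of two in $[\rho_k,1/2]$ such that $t_kV_1(a_k)\le n\rho_k^2$. Let $\mathcal K$ be the set of $k\le K$ for which $a_k$ exists. For $k\in\mathcal K$, define on each dyadic interval $I$ of length $2a_k$

$$v_k=\frac{|I|}{|I\setminus A(a_k)|}\,\mathbb I_{I\setminus A(a_k)},\qquad \hat h_k=\frac1{n|I|}\sum_{i:\,Y_i\in I}\frac{v_k(Y_i)}{w(Y_i)} .$$

The factor $v_k\in\{0\}\cup[1,2]$ discards the points of smallest weight and compensates for them within the same interval. Put

$$\hat L_k=\int\hat h_k,\qquad \hat Q_k=\int\hat h_k^2,\qquad \hat S_k=\frac1n\sum_{i=1}^n\frac{v_k^2(Y_i)}{w^2(Y_i)},$$

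$$e_k=4\sqrt{t_k\hat S_k/n}+44\rho_k,\qquad e_k'=2\|\hat h_k\|_\infty e_k+2e_k^2/a_k .$$

Start from $\hat L_{\min\mathcal K}$. For $k\in\mathcal K$ in increasing order, replace the current value by the nearest point of $[\hat L_k-e_k,\hat L_k+e_k]$. Call the result $\check L$. Define $\check Q\ge0$ in the same way from $\hat Q_k$ and $e_k'$.

**Step 2: lower estimates of $Q$.** Draw independent Poisson variables $N_1,\dots,N_4$ with mean $m=n/8$. If their sum exceeds $n$, skip this step. Otherwise cut consecutive blocks of sizes $N_1,\dots,N_4$ from the sample.

For each $k\ge K$ with $\rho_k\le1$, let $\lambda_k=t_k/\rho_k$, and let $D_k$ be the largest power of two with $t_kD_kV_2(\rho_k)\le n^2\rho_k^2$. Lemma A.1 implies $D_k\ge\lambda_k\ge1$. For a dyadic interval $I$ of length $1/D_k$, let $X_I^{(q)}$ be $m^{-1}$ times the sum of $1/w(Y_i)$ over the points of block $q$ that lie in $I\setminus A(\rho_k)$. Put

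$$Z_I=D_kX_I^{(1)}X_I^{(2)},\qquad c_I=\min\{D_kX_I^{(3)}X_I^{(4)},\,1/(2\lambda_k)\},$$

$$\ell_k=\sum_I\Big[c_I+\frac1{\lambda_k}\log\{1+\lambda_k(Z_I-c_I)\}\Big]-2\rho_k. \tag{6}$$

Only finitely many summands are non-zero.

**Step 3: the ratio.** With $\tilde L=n^{-1}\sum_i\min\{1,1/w(Y_i)\}$, define

$$\hat Q=\check Q\vee\max_k\ell_k,\qquad \hat L=\check L\vee(\tilde L/2),\qquad \hat\theta_r=n\wedge(\hat Q/\hat L^2). \tag{7}$$

The estimator depends only on the data, $w$ and $r$. Averaging over $N_1,\dots,N_4$ removes the randomization without increasing the risk.

Step 1 is a form of Lepski's method [19] with empirical Bernstein radii [20]. Taking a maximum of penalized estimates in Steps 2 and 3 follows [7,9,14]. The logarithm in (6) is adapted from Catoni [21] and from the betting bounds of Waudby-Smith and Ramdas [22]. It controls the upper tail without knowledge of $M$, even when few pairs of observations share an interval.

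### 2.3. Upper bounds for the $L^2$-risk

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $r=r(n)$ satisfy $n^{-1/2}\le r\to0$. For all $\alpha,R,M,B>0$, there is a constant $C=C(\alpha,R,M,B,w)$ such that, for all sufficiently large $n$,*

$$\mathcal R\big(\hat\theta_r,\mathcal F(\alpha,R,M,B)\big)\le C\,\psi_n(\alpha,r).$$

*In particular, the choice $r=r_n(\alpha)$ gives risk at most $Cr_n(\alpha)$.*

**Remark 2.1.** Suppose that $w_1\le w\le w_2$, and take $B=w_2$ and $r=n^{-1/2}$. Then $V_1$ and $V_2$ are bounded. The MSE is $O\{(\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}\}$ for $\alpha<1/4$ and $O(1/n)$ for $\alpha\ge1/4$. This recovers the bounds of [14] without continuity of $w$, and removes their logarithm at $\alpha=1/4$.

**Remark 2.2.** Neither the bound on $\mu_w$ nor the finite-measure condition can simply be deleted. Let $f_k=(\mathbb I_{[0,1)}+\mathbb I_{[k,k+1)})/2$, so that $\theta(f_k)=1/2$. As $k\to\infty$, its weighted density merges in total variation with that of $\mathbb I_{[k,k+1)}$ if $w(y)=y$, and with that of $\mathbb I_{[0,1)}$ if $w(y)=e^{-y}$. These two comparison densities have $\theta=1$, and all the densities involved have $\beta_{j,l}=0$ for $j\ge0$. Uniform consistency therefore fails in both cases.

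### 2.4. Lower bounds and the price of adaptation

The next condition says that the small values of $w$ accumulate at some point as fast as $w_*$ indicates.

**Assumption 2.2.** *There are $\kappa\ge2$ and dyadic intervals $I_0\supset I_1\supset\cdots$ in $\mathcal X$, with $|I_i|=2^{-i}$, such that $\int_{I_0}w<\infty$ and $w\le\kappa\,w_*(\kappa2^{-i})$ almost everywhere on $I_i$ for every $i\ge1$.*

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and let $R>0$, $M>1$ and $B>\int_{I_0}w$. There is a p.d.f. $f_0$ that belongs to $\mathcal F=\mathcal F(\alpha,R,M,B)$ for every $\alpha>0$ and for which the following hold. For each $\alpha>0$, each $A>0$ and all sufficiently large $n$:*

*(i) $\inf_T\mathcal R(T,\mathcal F)\ge c\,r_n(\alpha)$;*

*(ii) if $n^{-1/2}\le r\le r_n(\alpha)$, then every estimator $T$ with $\mathcal R(T,f_0)\le Ar$ satisfies $\mathcal R(T,\mathcal F)\ge c_A\,\psi_n(\alpha,r)$.*

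*The positive constants $c$ and $c_A$ do not depend on $n$, $r$ or $T$.*

**Remark 2.3.** Under these conditions, $r_n(\alpha)$ is the minimax rate. Moreover, fix $\bar\alpha$ and take $r=r_n(\bar\alpha)$. Then $\hat\theta_r$ is rate optimal at $\bar\alpha$. No estimator with that property improves on the order of its risk at any $\alpha$ with $r_n(\alpha)\ge r$. All statements concern orders of magnitude; we do not determine sharp constants.

**Remark 2.4.** Both assumptions hold in each of the following cases.

(i) The weight is bounded away from zero and infinity. Any chain of intervals works.

(ii) The weight is non-decreasing on $\mathcal X=[0,\infty)$ and positive on $(0,\infty)$. Take $I_i=[0,2^{-i})$ and note that $w_*(a)\ge w(a)\wedge1$.

(iii) $\mathcal X$ is bounded and $w(y)\asymp\prod_l|y-y_l|^{\gamma_l}$, with finitely many distinct $y_l\in\mathcal X$ and $\gamma_l>0$. Here $w_*(a)\asymp a^{\max_l\gamma_l}$ on $(0,1]$, and the $I_i$ shrink to a zero of largest order.

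We claim no matching lower bound for an individual weight that violates Assumption 2.2. However, $w_*$ itself, viewed as a weight on $[0,1)$, satisfies both assumptions and has the same $V_1$ and $V_2$ on $(0,1)$. So Theorem 2.1 cannot be improved in terms of $w_*$ alone.

## 3. Examples

Throughout this section the conditions of Theorem 2.2 are in force.

**Corollary 3.1.** *(i) For any given $\alpha\le1/4$, the minimax MSE has the direct-data order $n^{-8\alpha/(1+4\alpha)}$ if and only if $\int_0^1w_*^{-2}<\infty$.*

*(ii) The minimax MSE has order $1/n$ if and only if $\int_0^1w_*^{-1}<\infty$ and, when $\alpha<1/2$, also $V_2(a)=O(a^{1/(2\alpha)-2})$ as $a\to0$.*

For weights with a zero of order $\gamma$, the elbow is located at

$$\alpha_\gamma=\frac14\quad(\gamma\le\tfrac12),\qquad \alpha_\gamma=\frac1{6-4\gamma}\quad(\tfrac12\le\gamma\le1),\qquad \alpha_\gamma=\frac12\quad(\gamma\ge1).$$

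**Corollary 3.2.** *Suppose that $w_*(a)\asymp a^\gamma$ on $(0,1]$ for some $\gamma\ge0$. Take $r=n^{-1/2}$ if $\gamma\ne1$, and $r=(\log n/n)^{1/2}$ if $\gamma=1$. The minimax MSE and the maximal MSE of $\hat\theta_r$ have the orders below. An estimator that attains the last column for all sufficiently large $\alpha$ cannot improve on its order at any $\alpha$.*

| Range | Minimax MSE | Adaptive MSE |
|---|---|---|
| $\gamma<1/2,\ \alpha<1/4$ | $n^{-8\alpha/(1+4\alpha)}$ | $(\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}$ |
| $\gamma=1/2,\ \alpha<1/4$ | $(\sqrt{\log n}/n)^{8\alpha/(1+4\alpha)}$ | $(\log n/n)^{8\alpha/(1+4\alpha)}$ |
| $\gamma=1/2,\ \alpha=1/4$ | $\sqrt{\log n}/n$ | $\sqrt{\log n\,\log\log n}/n$ |
| $\gamma>1/2,\ \alpha<\alpha_\gamma$ | $n^{-8\alpha/(1+2\alpha+4\alpha\gamma)}$ | $(\sqrt{\log n}/n)^{8\alpha/(1+2\alpha+4\alpha\gamma)}$ |
| $\gamma<1,\ \alpha\ge\alpha_\gamma,\ (\gamma,\alpha)\ne(1/2,1/4)$ | $1/n$ | $1/n$ |
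| $\gamma=1,\ \alpha\ge1/2$ | $\log n/n$ | $\log n/n$ |
| $\gamma>1,\ \alpha\ge1/2$ | $n^{-(2\alpha+1)/(2\alpha+\gamma)}$ | $(\log n/n)^{(2\alpha+1)/(2\alpha+\gamma)}$ |

**Remark 3.1.** Length-biased sampling is the case $\gamma=1$, in which no value of $\alpha$ gives uniform $\sqrt n$-consistency. Area-biased sampling is the case $\gamma=2$. There the price of adaptation changes at $\alpha=1/2$, from replacing $n$ by $n/\sqrt{\log n}$ to replacing it by $n/\log n$.

**Remark 3.2.** The theorems also cover zeros of infinite order. For $w(y)=e^{-1/y}$ on $[0,\infty)$, we have $ae^{p/a}\le V_p(a)\le e^{p/a}$ on $(0,1]$. Hence $r_n(\alpha)\asymp\psi_n(\alpha,n^{-1/2})\asymp(\log n)^{-s}$, and adaptation is free for every $\alpha$.

## Appendix. Proofs

Below, $C$ and $c$ are positive constants depending only on $\alpha,R,M,B$ and $w$. For a random variable $\xi$, we write $\|\xi\|_{[q]}=(\mathbb E|\xi|^q)^{1/q}$.

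### A.1. Proof of Theorem 2.1

We prove two lemmas, then analyse Steps 1 and 2 in two propositions.

Fix $f\in\mathcal F$ and write $\psi=\psi_n(\alpha,r)$. The set $A(1/(2M))$ has $f$-mass at most $1/2$, so

$$\mu_w\ge\int(w\wedge1)f\ge\mu_-:=\tfrac12w_*(1/(2M)).$$

With $H=(M\vee1)/\mu_-\ge2$, it follows that

$$\|h\|_\infty\le H,\qquad 1/B\le L\le H,\qquad Q\le H^2,\qquad \|h-P_jh\|_2\le C2^{-j\alpha}. \tag{A1}$$

We shall also use

$$\sum_{k\ge0}\rho_k^2e^{-2t_k}\le4r^2\sum_{k\ge0}(4/e^2)^k\le Cr^2\le C\psi^2. \tag{A2}$$

The following Bernstein inequality is a consequence of Theorem 3.4 in [23]. Let $\zeta_1,\dots,\zeta_n$ be independent and identically distributed in a separable Hilbert space, with $\|\zeta_i\|\le b$ and $\mathbb E\|\zeta_i\|^2\le S$. Then, for $u>0$,

$$\mathbb P\Big\{\Big\|\frac1n\sum_i\zeta_i-\mathbb E\zeta_1\Big\|>\sqrt{\frac{2Su}n}+\frac{2bu}n\Big\}\le2e^{-u}. \tag{A3}$$

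**Lemma A.1.** *For $0<a\le1$ and $p=1,2$,*

$$\int_{A(a)^c}(h/w)^p\le H^pV_p(a),\qquad \frac1{w_*(a)}\le\frac{V_1(a)}a,\qquad V_2(a)\le\frac{V_1^2(a)}a .$$

*Proof.* Let $\phi=\{(w\wedge1)\vee w_*(a)\}^{-p}$, which dominates $w^{-p}$ on $A(a)^c$. The function $(h/H)^p$ is at most one and has integral at most one. Therefore

$$\int(h/H)^p\phi\le\int_0^\infty\min\{1,|\{\phi>y\}|\}\,dy .$$

For $\tau\le1$, we have $|\{w<\tau\}|\le x$ if and only if $w_*(x)\ge\tau$. So the last integrand equals $|\{x\in(0,1):w_*(x\vee a)^{-p}>y\}|$, whose integral over $y$ is $V_p(a)$.

The other two claims follow from $V_1(a)\ge a/w_*(a)$ and $V_2(a)\le V_1(a)/w_*(a)$. ∎

Let $k^*$ be the index with $8H\psi\le\rho_{k^*}<16H\psi$. Since $t_k\le2t_r(\rho_k)$ and $t_r(2\psi)\Phi_n(2\psi)\le1$, inequality (4) gives

$$t_{k^*}\Phi_n(\rho_{k^*})\le1/(2H). \tag{A4}$$

We take $n$ so large that $n\ge M$, $\rho_{k^*}^{1/s}\le1/4$ and $\rho_K\le1/2$. The last inequality eventually holds because the index $k$ with $\rho_k=1/2$ has $t_k\le\log_2n$.

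**Lemma A.2.** *The index $k'=k^*\wedge K$ belongs to $\mathcal K$, and $a_k^s\le C\psi$ for all $k\in\mathcal K$ with $k\ge k'$. If $\alpha<1/2$, then $k^*\ge K$.*

*Proof.* Suppose that $k\in\mathcal K$ and $k<K$. By the minimality of $K$, $a_k\ne\rho_k$, so $a_k\ge\rho_{k+1}$. Since $t_k/\rho_k^2$ decreases, $a_k$ is also admissible at index $k+1$. Thus $a_k$ is non-increasing on $\mathcal K$, and it suffices to consider $k=k'$.

If $k^*\ge K$, then $a_K^s\le a_K=\rho_K\le\rho_{k^*}$. If $k^*<K$, then (A4) shows that the power of two in $[\rho_{k^*}^{1/s},2\rho_{k^*}^{1/s})$ is admissible at index $k^*$. Hence $k^*\in\mathcal K$ and $a_{k^*}^s\le2^s\rho_{k^*}$.

Finally, if $\alpha<1/2$, then $s=1$, and (A4) gives $k^*\ge K$. ∎

**Proposition A.1.** *For every $\alpha>0$,*

$$\|\check L-L\|_{[2]}+\|(\check Q-Q)_+\|_{[2]}\le C\psi .$$

*If $\alpha\ge1/2$, then also $\|(Q-\check Q)_+\|_{[2]}\le C\psi$.*

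*Proof.* Fix $k\in\mathcal K$ and drop the subscript from $a_k,v_k,t_k,\rho_k$. Let $P$ be the operator that averages over dyadic intervals of length $2a$. Put

$$h_k=\mathbb E\hat h_k=P(vh),\qquad L_k=\int h_k,\qquad Q_k=\int h_k^2 .$$

*Bias.* We have $Pv=1$, $|v-1|\le1$ and $\|v-1\|_1=2|A(a)|\le2a$. Consequently $\|h_k\|_\infty\le2H$ and

$$h_k-Ph=P\{(v-1)h\}=P\{(v-1)(h-Ph)\}.$$

Bound the first expression using $\|h\|_\infty$, and the second using the Cauchy–Schwarz inequality and (A1). This gives

$$\|h_k-Ph\|_1\le C\min(a,a^{\alpha+1/2})=Ca^s .$$

Moreover, $0\le Q-\|Ph\|_2^2\le Ca^{2\alpha}$, and $2\alpha\ge s$ when $\alpha\ge1/2$. Therefore

$$|L_k-L|\le Ca_k^s,\qquad Q_k-Q\le Ca_k^s,\qquad Q-Q_k\le Ca_k^s\ \text{ if }\alpha\ge1/2. \tag{A5}$$

*Stochastic error.* Let $\xi_i=v(Y_i)/w(Y_i)$, $b=2/w_*(a)$ and $S=\mathbb E\xi_1^2$, so that $0\le\xi_i\le b$. Lemma A.1 and the definition of $a_k$ give

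$$tS/n\le4H\rho^2,\qquad tb/n\le2\rho^2/a\le2\rho. \tag{A6}$$

Consider the three variables

$$\xi_i,\qquad (\xi_i\mathbb I_I(Y_i))_I\in\ell^2,\qquad \xi_ih_k(Y_i)/\|h_k\|_\infty,$$

the last being zero if $h_k=0$. Each has norm at most $\xi_i$. Let $\Delta$ be the largest of the norms of their centred sample means. Then

$$|\hat L_k-L_k|\le\Delta,\qquad \|\hat h_k-h_k\|_\infty\le\frac\Delta{2a},\qquad \|\hat h_k-h_k\|_2^2\le\frac{\Delta^2}{2a}.$$

Expanding the square in $\hat Q_k$, we obtain

$$|\hat Q_k-Q_k|\le2\|h_k\|_\infty\Delta+\frac{\Delta^2}{2a}\le2\|\hat h_k\|_\infty\Delta+\frac{3\Delta^2}{2a}. \tag{A7}$$

Apply (A3) to the three variables and to $\xi_i^2$. With probability at least $1-8e^{-u}$,

$$\Delta\le\sqrt{\frac{2Su}n}+\frac{2bu}n,\qquad |\hat S_k-S|\le\frac S2+\frac{3b^2u}n. \tag{A8}$$

By (A6), these inequalities imply $\Delta+e_k\le Cu\rho$ when $u\ge1$. Hence $\|\Delta\|_{[8]}+\|e_k\|_{[8]}\le C\rho$. Using $\rho\le a$, (A7) and $\|\hat h_k\|_\infty\le2H+\Delta/(2a)$, we get

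$$\|e_k\|_{[2]}+\|e_k'\|_{[2]}+\|\hat L_k-L_k\|_{[4]}+\|\hat Q_k-Q_k\|_{[4]}\le C\rho_k. \tag{A9}$$

Now take $u=4t$ in (A8). Then $S\le2\hat S_k+6b^2u/n$ and $bu/n\le8\rho$, so

$$\Delta\le4\sqrt{t\hat S_k/n}+8(2+\sqrt{12})\rho\le e_k .$$

Thus, outside an event of probability at most $8e^{-4t_k}$, both $|\hat L_k-L_k|\le e_k$ and $|\hat Q_k-Q_k|\le e_k'$. Put

$$W=\max_{k\in\mathcal K}\max\{0,\ |\hat L_k-L_k|-e_k,\ |\hat Q_k-Q_k|-e_k'\}.$$

The Cauchy–Schwarz inequality, (A9) and (A2) yield $\mathbb EW^2\le C\sum_k\rho_k^2e^{-2t_k}\le C\psi^2$.

*The successive projections.* After step $k'$, the current estimate of $Q$ is at most $\hat Q_{k'}+e'_{k'}$. A later step $k$ can increase it only to $\hat Q_k-e_k'$. Hence

$$\check Q\le\max_{k\ge k'}Q_k+2e_{k'}'+W,\qquad\text{and symmetrically}\qquad \check Q\ge\min_{k\ge k'}Q_k-2e_{k'}'-W.$$

The same bounds hold for $\check L$, with $L_k$ and $e_{k'}$. Since $\rho_{k'}\le C\psi$, the proposition follows from (A5), (A9) and Lemma A.2. ∎

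To analyse Step 2, extend the sample to an infinite sequence and carry out that step whatever the value of $N_1+\dots+N_4$. This changes $\hat\theta_r\in[0,n]$ only on an event of probability at most $e^{-n/6}$. It therefore changes the MSE by at most $n^2e^{-n/6}\le Cr^2$.

The four blocks are now independent Poisson processes with intensity $mwh$. For each $k$, the $X_I^{(q)}$ are thus independent over $I$ and $q$, with means and variances

$$x_I=\int_{I\setminus A(\rho_k)}h,\qquad \sigma_I^2=\frac1m\int_{I\setminus A(\rho_k)}\frac hw .$$

**Proposition A.2.** *For every $\alpha>0$, $\|\max_k(\ell_k-Q)_+\|_{[2]}\le C\psi$. If $\alpha<1/2$, then $\|\ell_{k^*}-Q\|_{[2]}\le C\psi$.*

*Proof.* Fix $k$ and drop the subscript from $\lambda_k,D_k,t_k,\rho_k$. Let $P$ be the operator that averages over dyadic intervals of length $1/D$, and put

$$q_k=\sum_I\mathbb EZ_I=\|P(h\mathbb I_{A(\rho)^c})\|_2^2\le Q .$$

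We have $\lambda(Z_I-c_I)\ge-1/2$, and $c_I$ is independent of $Z_I$. Hence

$$\mathbb E\big[e^{\lambda c_I}\{1+\lambda(Z_I-c_I)\}\,\big|\,c_I\big]=e^{\lambda c_I}\{1+\lambda(\mathbb EZ_I-c_I)\}\le e^{\lambda\mathbb EZ_I}.$$

Multiply over $I$, using Fatou's lemma if there are infinitely many intervals. This gives $\mathbb Ee^{\lambda(\ell_k-Q)}\le e^{-2t}$. Since $y_+^2\le2\lambda^{-2}e^{\lambda y}$, we obtain $\mathbb E(\ell_k-Q)_+^2\le2\rho_k^2e^{-2t_k}$. The first claim follows from (A2).

Now let $\alpha<1/2$ and $k=k^*$, which is an index of Step 2 by Lemma A.2. By definition, $D\ge n^2\rho^2/\{2tV_2(\rho)\}$. Apply the two parts of (A4), together with $V_2(\rho)\le V_1^2(\rho)/\rho$, to obtain

$$D\ge\rho^{-1/(2\alpha)},\qquad D\ge2H^2\lambda. \tag{A10}$$

The first inequality and (A1) give

$$0\le Q-q_k\le\|h-Ph\|_2^2+2H\int_{A(\rho)}h\le C\rho. \tag{A11}$$

Next, $Dx_I\le H$ and $\sigma_I^4\le m^{-2}D^{-1}\int_{I\setminus A(\rho)}(h/w)^2$. By Lemma A.1,

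$$\Sigma:=\sum_I\operatorname{Var}Z_I=D^2\sum_I(2x_I^2\sigma_I^2+\sigma_I^4)\le C\Big\{\frac{V_1(\rho)}n+\frac{DV_2(\rho)}{n^2}\Big\}\le\frac{C\rho^2}t. \tag{A12}$$

By the second inequality in (A10), $\mathbb EZ_I\le H^2/D\le1/(2\lambda)$. The variable $c_I$ is an independent copy of $Z_I$ truncated at $1/(2\lambda)$, and this truncation cannot move it further from $\mathbb EZ_I$. Therefore

$$\mathbb E(Z_I-c_I)^2\le2\operatorname{Var}Z_I .$$

Write $\ell_k=\sum_IZ_I-\sum_Id_I-2\rho$, where

$$d_I=Z_I-c_I-\lambda^{-1}\log\{1+\lambda(Z_I-c_I)\}.$$

For $y\ge-1/2$, we have $0\le y-\log(1+y)\le\min(y^2,|y|)$. Hence $0\le d_I\le\min\{\lambda(Z_I-c_I)^2,|Z_I-c_I|\}$. The $d_I$ are independent, so their sum has mean at most $2\lambda\Sigma$ and variance at most $2\Sigma$. By (A12),

$$\|\ell_k-q_k\|_{[2]}\le\sqrt\Sigma+2\lambda\Sigma+\sqrt{2\Sigma}+2\rho\le C\rho .$$

Together with (A11) and $\rho<16H\psi$, this proves the second claim. ∎

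We can now finish the proof of the theorem. The two propositions bound $\|(\hat Q-Q)_+\|_{[2]}$ by $C\psi$. For the negative part, use $\hat Q\ge\check Q$ when $\alpha\ge1/2$, and $\hat Q\ge\ell_{k^*}$ when $\alpha<1/2$. Thus $\|\hat Q-Q\|_{[2]}\le C\psi$.

The statistic $\tilde L$ is an average of variables in $[0,1]$, with mean $\int(w\wedge1)h\in[\mu_-/B,L]$. By Hoeffding's inequality, $\mu_-/(4B)\le\tilde L/2\le L$ outside an event of probability at most $2e^{-cn}$. When these inequalities hold, $\hat L\ge\mu_-/(4B)$ and $|\hat L-L|\le|\check L-L|$. Since $\theta\le M\le n$, (A1) then gives

$$|\hat\theta_r-\theta|\le\frac{|\hat Q-Q|}{\hat L^2}+Q\,|\hat L^{-2}-L^{-2}|\le C\big(|\hat Q-Q|+|\check L-L|\big).$$

The exceptional event contributes at most $2n^2e^{-cn}\le Cr^2$ to the MSE. This proves the risk bound, and the last assertion of the theorem follows from (5). ∎

### A.2. Proof of Theorem 2.2

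Choose $0<\epsilon\le\min(1/2,R/2)$ such that $1+\epsilon<M$ and $(1+\epsilon)\int_{I_0}w<B$. Put

$$f_0=(1+\epsilon)\mathbb I_{I_1}+(1-\epsilon)\mathbb I_{I_0\setminus I_1},\qquad \mu_0=\int wf_0,\qquad g_0=wf_0/\mu_0 .$$

The only non-zero Haar wavelet coefficient of $f_0$ is at level zero and has modulus $\epsilon$. So $f_0\in\mathcal F$ for every $\alpha$. Also $\theta_0:=\theta(f_0)=1+\epsilon^2$.

The next proposition is a constrained risk inequality in the manner of [6,24]. Its second case adapts the random-sign construction of [4,5].

**Proposition A.3.** *If $0<\rho\le1$, $t\ge1$ and $t\Phi_n(\rho)>1$, then every estimator $T$ satisfies*

$$\mathcal R(T,\mathcal F)+e^{t/2}\mathcal R(T,f_0)\ge c\rho .$$

*Proof.* It suffices to find a finite family in $\mathcal F$ with two properties. First, $\theta$ takes a single value $\theta_1\ge\theta_0+c\rho$ on the family. Second, the uniform mixture $\bar{\mathbb P}$ of the laws of the sample has a likelihood ratio $\Lambda$ with respect to $\mathbb P_{f_0}$ such that $\mathbb E_{f_0}\Lambda^2\le e^t$. Indeed, in that case

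$$\theta_1-\theta_0\le|\bar{\mathbb E}(T-\theta_1)|+|\mathbb E_{f_0}\{\Lambda(T-\theta_0)\}|\le\mathcal R(T,\mathcal F)+e^{t/2}\mathcal R(T,f_0).$$

Put $a=\rho^{1/s}\ge\rho$. Let $j$ be the smallest integer with $\kappa2^{-j}\le a$, so that $j\ge1$ and $2^j<2\kappa/a$. For $1\le i\le j$, put $E_i=I_i\setminus I_{i+1}$ and $\omega_i=w_*(\kappa2^{-i})$. Define

$$W_p=\sum_{i=1}^j|E_i|\,\omega_i^{-p},\qquad U_p=\frac1{W_p}\sum_{i=1}^j\omega_i^{-p}\,\mathbb I_{E_i}.$$

The intervals $(0,\kappa2^{-j}]$ and $(\kappa2^{-i},\kappa2^{1-i}]$, $1\le i\le j$, cover $(0,1]$. Hence $V_p(a)\le V_p(\kappa2^{-j})\le4\kappa W_p$. Each $U_p$ is a p.d.f. supported in $I_1$, and by Assumption 2.2,

$$U_p\le2^{j+1}\le\frac{4\kappa}a,\qquad \int U_p^2w^p\le\frac{\kappa^p}{W_p}\le\frac C{V_p(a)}. \tag{A13}$$

Let $\delta=\eta\rho$, where $\eta\in(0,\epsilon/4]$ is a small constant to be chosen. The constants $C$ below do not depend on $\eta$. By (2), one of the following two cases occurs.

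*Case 1: $tV_1(a)>n\rho^2$.* Put $u=\delta U_1$ and $f_1=(f_0+u)/(1+\delta)$. Then $\|u\|_\infty\le4\kappa\eta$ and $\nu:=\int wu\le\kappa\eta$.

The function $U_1$ is constant on every dyadic interval of length at most one, except possibly $I_0,\dots,I_j$. So $u$ has at most one non-zero wavelet coefficient at each level $i\le j$, and none at higher levels. That coefficient has modulus at most

$$\delta2^{i/2}\le\delta2^{js}2^{-i\alpha}\le(2\kappa)^s\eta\,2^{-i\alpha}.$$

Thus $f_1\in\mathcal F$ for small $\eta$. Since $f_0=1+\epsilon$ on the support of $u$,

$$\theta(f_1)-\theta_0=\frac{2\delta\epsilon(1-\epsilon)+\int u^2-\theta_0\delta^2}{(1+\delta)^2}\ge\frac{\epsilon\delta}8 .$$

The weighted density of $f_1$ is $g_1=w(f_0+u)/(\mu_0+\nu)$. By (A13),

$$\int\frac{g_1^2}{g_0}=\frac{\mu_0\big(\mu_0+2\nu+\int wu^2/f_0\big)}{(\mu_0+\nu)^2}\le1+\frac{C\delta^2}{V_1(a)}\le1+\frac{C\eta^2t}n .$$

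Therefore $\mathbb E_{f_0}\Lambda^2\le e^{C\eta^2t}\le e^t$ for small $\eta$.

*Case 2: $\alpha<1/2$ and $tV_2(\rho)>n^2\rho^{2+1/(2\alpha)}$.* Here $a=\rho$. Let $l$ be the smallest integer with $2^l\ge4\kappa\rho^{-1/(2\alpha)}$. Then $l>j+1$, so $U_2$ is constant on dyadic intervals of length $2^{-l}$.

For each such interval $I\subset I_1$, choose a function $\chi_I$, supported in $I$ and constant on each quarter of $I$, with

$$\int\chi_I=0,\qquad \int w\chi_I=0,\qquad \int\chi_I^2=|I| .$$

This is possible because we impose two linear constraints in a four-dimensional space. Necessarily $|\chi_I|\le2$. For signs $\varepsilon=(\varepsilon_I)$, put

$$f_\varepsilon=f_0+u_\varepsilon,\qquad u_\varepsilon=(\delta U_2)^{1/2}\sum_I\varepsilon_I\chi_I .$$

Then $\int f_\varepsilon=1$, $\int wf_\varepsilon=\mu_0$ and $\|u_\varepsilon\|_\infty^2\le16\kappa\eta$. The wavelet coefficients of $u_\varepsilon$ lie at levels $l$ and $l+1$, and their squares sum to $\delta\le C\eta2^{-2l\alpha}$. Hence $f_\varepsilon\in\mathcal F$ for small $\eta$. Since $u_\varepsilon$ is orthogonal to $f_0$, we have $\theta(f_\varepsilon)=\theta_0+\delta$.

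The weighted densities $g_\varepsilon=wf_\varepsilon/\mu_0$ satisfy

$$\int\frac{g_\varepsilon g_{\varepsilon'}}{g_0}=1+\sum_I\varepsilon_I\varepsilon_I'y_I,\qquad y_I=\frac\delta{\mu_0}\int\frac{U_2\chi_I^2w}{f_0}.$$

By the Cauchy–Schwarz inequality and (A13),

$$\sum_Iy_I^2\le C\delta^22^{-l}\int U_2^2w^2\le\frac{C\eta^2\rho^{2+1/(2\alpha)}}{V_2(\rho)}\le\frac{C\eta^2t}{n^2}.$$

Averaging over independent uniform signs $\varepsilon$ and $\varepsilon'$ gives

$$\mathbb E_{f_0}\Lambda^2\le\prod_I\cosh(ny_I)\le e^{C\eta^2t}\le e^t$$

for small $\eta$. ∎

For part (i) of the theorem, apply Proposition A.3 with $t=1$ and $\rho=r_n(\alpha)/2$, and use $f_0\in\mathcal F$.

For part (ii), let $c$ be the constant in Proposition A.3 and put $C_A=2\max(1,4eA^2/c^2)$. Write $\psi=\psi_n(\alpha,r)$, which is at most one for large $n$ and all $r\le r_n(\alpha)$ with $r\ge n^{-1/2}$. If $\psi\le C_Ar$, then $\psi\le C_Ar_n(\alpha)$, and part (i) suffices. Otherwise take $\rho=\psi/2\ge r$ and $t=t_r(\rho)$. By (3), $t\Phi_n(\rho)>1$, so

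$$\mathcal R(T,\mathcal F)\ge c\rho-A\sqrt{e\rho r}\ge c\rho/2 .$$

This completes the proof of Theorem 2.2. ∎

### A.3. Proofs of Corollaries 3.1 and 3.2

By Theorems 2.1 and 2.2, the minimax MSE has order $r_n^2(\alpha)$. By (4), multiplying $\Phi_n$ by a constant changes the rates in (3) by at most a constant factor.

For Corollary 3.1, note that $V_p(a)\uparrow\int_0^1w_*^{-p}$ as $a\downarrow0$. Since $V_p\ge1$, the rate $r_n(\alpha)$ is never of smaller order than the rates asserted there. It remains to decide when $\Phi_n(\rho)\le1$ for all large $n$, where $\rho$ is a large constant multiple of the asserted rate.

For $\rho=Cn^{-4\alpha/(1+4\alpha)}$ with $\alpha\le1/4$, this requires $V_2$ to be bounded. Boundedness of $V_2$ also suffices, because $V_1\le V_2$. For $\rho=Cn^{-1/2}$, the two terms of (2) require that $V_1$ be bounded and, if $\alpha<1/2$, that $V_2(\rho)=O(\rho^{1/(2\alpha)-2})$. Monotonicity of $V_2$ extends the last bound from this sequence to all small $\rho$. Conversely, these two conditions give $\Phi_n(Cn^{-1/2})\le1$ for large $C$.

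For Corollary 3.2, $V_p(a)$ has order $1$, $\log(e/a)$ or $a^{1-p\gamma}$ according as $p\gamma<1$, $p\gamma=1$ or $p\gamma>1$. Let $1\le t\le C\log n$. The first term of $t\Phi_n(\rho)$ has order one when

$$\rho^2\asymp\frac tn\quad(\gamma<1),\qquad \frac{t\log n}n\quad(\gamma=1),\qquad \Big(\frac tn\Big)^{2s/(2s+\gamma-1)}\quad(\gamma>1).$$

The second term, present only for $\alpha<1/2$, has order one when

$$\rho^2\asymp\Big(\frac{\sqrt t}n\Big)^{\frac{8\alpha}{1+4\alpha}}\ (\gamma<\tfrac12),\qquad \Big(\frac{\sqrt{t\log n}}n\Big)^{\frac{8\alpha}{1+4\alpha}}\ (\gamma=\tfrac12),\qquad \Big(\frac{\sqrt t}n\Big)^{\frac{8\alpha}{1+2\alpha+4\alpha\gamma}}\ (\gamma>\tfrac12).$$

Taking the larger solution with $t=1$ gives the minimax column. By (5), $t_r(\psi_n(\alpha,r))$ has order one in rows 5 and 6, order $\log\log n$ in row 3, and order $\log n$ in the other rows. Substituting these values of $t$ shows that the last column is the order of $\psi_n^2(\alpha,r)$. Theorem 2.1 then bounds the MSE of $\hat\theta_r$ by this column.

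Finally, let $T$ attain the last column for all large $\alpha$, and fix $\alpha>0$.

- In rows 5 and 6, Theorem 2.2(i) gives the required lower bound.
- In the other rows with $\gamma\le1$, we have $\mathcal R(T,f_0)=O(r)$ and eventually $r\le r_n(\alpha)$. So Theorem 2.2(ii) applies.
- If $\gamma>1$, the exponents in the table increase strictly with $\alpha$. Hence $\mathcal R(T,f_0)=O(r')$ with $r'=n^{-\vartheta}r_n(\alpha)\ge n^{-1/2}$ for some small $\vartheta>0$. By (5), $t_{r'}(\psi_n(\alpha,r'))\asymp\log n$, so $\psi_n(\alpha,r')\asymp\psi_n(\alpha,r)$. Theorem 2.2(ii) applies with $r'$.

Taking $T=\hat\theta_r$ shows in particular that its maximal MSE has exactly the stated order. ∎
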